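# Two-Step Sieve M Estimation with Many Second-Step Terms: Asymptotic Normality and a Sharp Threshold for Parametric Standard Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-step sieve M estimators in which the residual or fitted value from a series regression with $L$ terms enters a second step with $K$ terms. The data are i.i.d., the first-step error has a smooth conditional density with light tails, and both sieves are undersmoothed. Fitted values also require a monotone first step and interior trimming. We prove asymptotic normality for regular and irregular functionals, without sample splitting and without conditions on the derivatives of the second-step basis. For spline least squares on a generated residual, it suffices that $K$ and $L^2$ be of smaller order than $n$, up to logarithms, and neither exponent can be improved. Hahn, Liao and Ridder (2018) require $LK^3=o(n)$. Smooth concave criteria other than least squares are covered under stronger growth conditions. For integral functionals in the trimmed spline regression, the usual parametric variance estimator exceeds the asymptotic variance by a term of exact order $LK^3/n^2$. It is therefore consistent if and only if $LK^3=o(n^2)$. A simple modification stays consistent beyond this threshold.

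*JEL Classification:* C14, C31

*Keywords:* Generated Regressors; Two-Step Sieve Estimation; Many Series Terms; Variance Estimation

## 1 Introduction

Control function methods estimate one function in order to construct an argument of another. When both are approximated by series, it is convenient to compute standard errors as though the model were parametric, following Newey (1984) and Murphy and Topel (1985). Newey, Powell and Vella (1999) justified this practice for triangular models, and Ackerberg, Chen and Hahn (2012) did so for estimators without generated regressors. Hahn, Liao and Ridder (2018, henceforth HLR) gave a general theory of two-step sieve M estimation. They prove asymptotic normality, construct a consistent variance estimator, and show that it coincides with the parametric one.

The primitive conditions of that theory allow few second-step terms. They control the change in the second-step basis, when it is evaluated at the generated regressor, through bounds on its derivatives. Related restrictions appear elsewhere. Mammen, Rothe and Schienle (2012, Assumption 2) require the first-step error to be smaller than the second-step bandwidth. Wu, Bonvini, Kennedy, Brand and Xie (2026) impose conditions of the same kind on their kernel and sieve estimators, with the first step computed from an independent sample. By contrast, a spline regression on observed regressors may have nearly $n$ terms (Belloni, Chernozhukov, Chetverikov and Kato, 2015; Chen and Christensen, 2015).

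We show that a series regression on a generated regressor may have as many terms as a regression on an observed one, provided the first-step error has a smooth density. The first-step error may then be far larger than the distance between second-step knots. We also find the exact point at which parametric standard errors fail. For regression on a generated residual, the table lists quantities that must be $o(n)$, ignoring logarithms and approximation conditions. References to HLR use the numbering of their March 2016 version.

| | HLR, Assumptions D.4–D.5 | This paper |
|---|---|---|
| Splines: normality | $LK^3$ and $L^3$ | $K$ and $L^2$ (sharp) |
| Splines: parametric variance | also $K^4$ | also $LK^3/n$ (sharp; integral functionals) |
| Power series: normality and a consistent variance estimator | $K^7$ and $L^4$, among others | $K^2$ and $L^3$ |

Our normality theorem also covers irregular functionals, such as the value of the second-step function at a point, and smooth nonquadratic criteria. The restriction $L=o(\sqrt n)$ matches the bias found by Cattaneo, Jansson and Ma (2019) for a parametric second step. Escanciano and Pérez-Izquierdo (2023) and Wu et al. (2026) modify the estimator to reduce first-step bias. We leave the estimator unchanged.

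The proof conditions on the first-step estimator and reveals the observations one at a time. The contribution of one observation to the normal equations can be transferred to the unrevealed observations by shifting their errors slightly. Hence each fitted observation has, given the past, almost the law of a new observation. Several ideas behind this argument are borrowed:

- Near independence given a sum is the subject of Diaconis and Freedman (1988).
- Our measure of closeness comes from differential privacy (Dwork et al., 2006), and Dwork et al. (2015) use such bounds to reuse data.
- Bhaskar et al. (2011) let the randomness of other observations hide a given one.
- We finish with a Lindeberg replacement, as in Chatterjee (2006).

Our results do not contain those of HLR. Their abstract theorem allows general first-step criteria and dependent data under high-level conditions. Their regression example needs neither a smooth error density nor trimming.

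Section 2 describes the estimator. Section 3 proves normality, and Section 4 gives a variance estimator. Section 5 applies both to the regression example of HLR. Section 6 derives the threshold for parametric standard errors, and Section 7 concludes. Proofs are in the Appendix.

## 2 Two-Step Sieve M Estimation

We observe i.i.d. copies of $(y,W)$, where $W=(X,s)$, $X=(x,w)$ and
$$s=h_o(x)+\varepsilon,\qquad E[\varepsilon|x]=0 .$$
The first step regresses $s$ on $R(x)\in\mathbb R^L$ by least squares, giving $\hat h=R'\hat\gamma$ and residuals $\hat\varepsilon_i$. Let $x_1$ be the first coordinate of $x$, and let $X_{-1}$ be the rest of $X$. The second-step regressor has one of two forms:
$$\text{Case R:}\quad z(W,t)=(X,\,s-t);\qquad\qquad \text{Case I:}\quad z(W,t)=(X_{-1},\,s,\,t).$$
Write $z=z(W)=z(W,h_o(x))$ and $\hat z_i=z(W_i,\hat h(x_i))$. For a basis $P(z)\in\mathbb R^K$ and a criterion $\psi(y,t)$, the second step computes
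$$\hat g=P'\hat\beta,\qquad \hat\beta\in\arg\max_\beta\sum_{i=1}^n\psi\big(y_i,P(\hat z_i)'\beta\big).$$
The parameter $\rho(h_o,g_o)$ is estimated by $\rho(\hat h,\hat g)$.

The basis is any measurable map. It may ignore coordinates or be additive. Trimming amounts to setting $P=0$ outside a set, and we put $\tau(z)=1\{P(z)\ne0\}$.

**Example 2.1 (Generated residual).** The model $y=w'\theta_o+m_o(\varepsilon)+u$ of Li and Wooldridge (2002), with $h_o$ nonparametric, belongs to Case R. So do the regression in Section 5 of HLR and a logit with index $g_o(w,\varepsilon)$.

**Example 2.2 (Triangular model).** The model $y=m_o(s,X_{-1})+\lambda_o(s-h_o(x))+u$ of Newey, Powell and Vella (1999), with excluded instrument $x_1$, belongs to Case I. So does regression on the index $h_o(x)$.

We write $E_n$ for sample means and $\|\cdot\|_n$, $\|\cdot\|_2$ for the empirical and population $L_2$ norms. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. The constant $C$ does not depend on $n$ and may change between uses. We abbreviate $\hat P_i=P(\hat z_i)$ and $R_i=R(x_i)$.

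## 3 Asymptotic Normality

We begin with the first step.

**Assumption 3.1.**

(i) Given $X$, the error $\varepsilon$ has an absolutely continuous density $f(\cdot|X)$, with score $S=(\partial f/f)(\varepsilon|X)$. For some $\nu\ge0$ and all $p\ge2$, $E[|\varepsilon|^p+|S|^p\,|X]\le(Cp^\nu)^p$. Also $E[\varepsilon^2|x]\ge1/C$.

(ii) $E[RR']=I_L$ and $\sup_x\|R(x)\|\le\zeta$. The range of $R$ can be covered by $n^C$ unit balls. There is $\gamma_L$ with $\|R'\gamma_L-h_o\|_\infty=o(n^{-1/2})$.

(iii) In Case I only, the following hold.

- The support of $X$ is a product in which $x_1$ ranges over $[0,1]$.
- $1/C\le\partial_1h_o\le C$, and $\partial_1h_o$ is Lipschitz in $x_1$.
- $R$ is Lipschitz in $x_1$, the bound and the covering in (ii) also hold for $\partial_1R$, and $\|\partial_1(R'\gamma_L-h_o)\|_\infty\le C\zeta/\sqrt n$.
- Given $(X_{-1},s)$, the variable $x_1$ has an absolutely continuous density on $[0,1]$. Its score has unconditional $L_p$ norm at most $Cp^\nu$ for all $p\ge2$.
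- For a fixed $\kappa>0$, $P(X_{-1},s,t)=0$ unless $t\in h_o([3\kappa,1-3\kappa],x_{-1})$.

Part (i) permits heteroskedasticity and covers normal, logistic and Laplace errors. The covering condition holds on a bounded domain of fixed dimension when $R$ has a Lipschitz constant polynomial in $n$. Part (iii) asks for a monotone instrument and for trimming inside the range of the index. Mammen, Rothe and Schienle (2012, Assumption 6) use similar monotonicity.

For the second step, define
$$u=\partial_t\psi(y,g_o(z)),\quad k=-\partial_t^2\psi(y,g_o(z)),\quad \sigma^2(W)=E[u^2|W],\quad \omega(W)=E[k|W].$$
Let $\partial g_o$ be the derivative of $g_o$ in its last argument. Put $D=\partial g_o$ in Case R and $D=-\partial g_o$ in Case I.

**Assumption 3.2.**

(i) $\psi$ is concave in $t$, and $\partial_t^2\psi$ is bounded and Lipschitz in $t$, uniformly in $y$. We have $E[u|W]=0$ and $E[u^4|W]\le C$. The functions $\sigma^2$ and $\omega$ are at least $1/C$, and are uniformly Lipschitz in $s$ (Case R) or in $x_1$ (Case I).

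(ii) $\tau g_o$ and $D$ are bounded, and $D$ is uniformly Lipschitz in its last argument.

(iii) $E[\omega P(z)P(z)']=I_K$ and $\sup_z\|P(z)\|\le\xi$.

Least squares, logit and pseudo-Huber criteria have the smoothness in (i). The identities for $R$ and $P$ are normalizations that do not affect the estimator. Define
$$\beta_K=E[\omega Pg_o],\qquad r=\tau\,(g_o-P'\beta_K),\qquad \delta_n=\sqrt{(K+L)/n}+\|r\|_2,\qquad \ell=(\log n)^{2\nu+1}.$$
For vectors $a_h\in\mathbb R^L$ and $a\in\mathbb R^K$, let $v=a'P$ and
$$G=E[\omega\,v(z)D(z)R(x)],\qquad \Omega=E[\varepsilon^2RR'],\qquad V=E[v(z)^2u^2]+(a_h+G)'\Omega(a_h+G).$$
This $V$ is the sieve variance of HLR.

**Assumption 3.3.** There are nonrandom $a_h,a$ with $V>0$ such that, for every fixed $A$,
$$\rho(R'\gamma,P'\beta)-\rho(h_o,g_o)=a_h'(\gamma-\gamma_L)+a'(\beta-\beta_K)+o(\sqrt{V/n})$$
uniformly over $\|\gamma-\gamma_L\|\le A\sqrt{L/n}$ and $\|\beta-\beta_K\|\le A\delta_n$.

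For linear $\rho$ this is the usual undersmoothing condition. The variance $V$ may diverge.

**Assumption 3.4.**

(i) $\xi^2\log n/n\to0$, $\ \zeta^2L\ell^3/n\to0$, and $(\xi+\zeta\ell)\|r\|_2\to0$.

(ii) Either $\psi(y,t)=-(y-t)^2/2$, or $(\xi+\zeta\ell)\delta_n+\sqrt{n/V}\,\|v\|_\infty\delta_n^2\to0$.

**Theorem 3.1.** *Under Assumptions 3.1–3.4,*
$$\rho(\hat h,\hat g)-\rho(h_o,g_o)=E_n\big[\hat v\,u+(a_h+G)'R\,\varepsilon\big]+o_p(\sqrt{V/n})$$
*for weights $\hat v_i$ that depend only on $W_1,\dots,W_n$ and satisfy $\|\hat v-v(\hat z)\|_n=o_p(\sqrt V)$. Moreover,*
$$\sqrt{n/V}\,\big[\rho(\hat h,\hat g)-\rho(h_o,g_o)\big]\to_dN(0,1).$$

**Proof.** In Appendix B. ∎

**Remark 3.1.** For least squares, the upper bounds on $K$ and $L$ are separate. In Case R, regular spline designs have $\xi^2\asymp K$ and $\zeta^2\asymp L$, and power series have $\xi\asymp K$ and $\zeta\asymp L$. This gives the normality conditions in the table. In Case I, tensor splines in $d$ variables have $\zeta^2\asymp L^{1+2/d}$, and the bound on $K$ is unchanged.

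**Remark 3.2.** Consider a nonquadratic criterion in Case R, with splines, bounded $v/\sqrt V$ and $\|r\|_2^2=O((K+L)/n)$. Then Assumption 3.4 asks for $(K+L)^2=o(n)$ up to logarithms. This is the quadratic barrier already met by plug-in Z-estimators without generated regressors (Lin et al., 2024).

## 4 Consistent Variance Estimation

The variance depends on the derivative of $g_o$. A sieve that estimates $\rho$ well may estimate this derivative badly. We therefore take fitted values $\tilde g_i$ and derivatives $\tilde D_i$ from a pilot, such as the same two-step estimator with fewer second-step terms. Let $\hat a_h,\hat a$ estimate $a_h,a$, and define
$$\tilde u_i=\partial_t\psi(y_i,\tilde g_i),\qquad \tilde k_i=-\partial_t^2\psi(y_i,\tilde g_i),\qquad \tilde v_i=\hat a'(E_n[\tilde k\hat P\hat P'])^{-1}\hat P_i,$$
$$\tilde G=E_n[\tilde k\tilde v\tilde DR],\qquad \hat Q_R=E_n[RR'],\qquad \hat\Omega=\hat Q_R^{-1}E_n[\hat\varepsilon^2RR']\hat Q_R^{-1}.$$
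Our estimator is
$$\tilde V=E_n[\tilde v^2\tilde u^2]+(\hat a_h+\tilde G)'\hat\Omega(\hat a_h+\tilde G).$$

**Assumption 4.1.**

(i) $\max_i\tau(\hat z_i)\big(|\tilde g_i-g_o(\hat z_i)|+|\tilde D_i-D(\hat z_i)|\big)=o_p(1)$.

(ii) Either the criterion is least squares and $(\hat a_h,\hat a)=(a_h,a)$, or $\xi^2K/n\to0$ and $\|\hat a_h-a_h\|+\|\hat a-a\|=o_p(\sqrt V)$.

The pilot may use the same data, and no rate is required of it. The first alternative in (ii) covers linear functionals. For nonquadratic criteria, Assumption 3.4 already implies $\xi^2K/n\to0$.

**Theorem 4.1.** *Under Assumptions 3.1–3.4 and 4.1, $\tilde V/V\to_p1$.*

**Proof.** In Appendix C. ∎

## 5 An Application

Consider the regression example of HLR,
$$y=g_o(\varepsilon)+u,\qquad s=h_o(x)+\varepsilon,\qquad E[u|x,\varepsilon]=0,$$
estimated by least squares in both steps. This is Case R with $X=x$.

**Assumption 5.1.**

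(i) Assumptions 3.1 and 3.2(i)–(ii) hold, with $\zeta^2\le CL$.

(ii) On a compact interval $I$, $1/C\le f(t|x)\le C$ and $|\partial_tf(t|x)|\le C$. The basis $P$ is zero outside $I$. On $I$ it spans the splines of a fixed order of at least two, with equally spaced simple knots.

(iii) $\rho(g)=\int_Ig(t)\pi(t)\,dt$, where $\pi$ is Lipschitz and not identically zero.

(iv) $K^6/n\to\infty$, $\ K\log n/n\to0$, $\ L/\log n\to\infty$, and $L^2\ell^3/n\to0$.

We normalize $P$ as in Assumption 3.2(iii), and take $a=\rho(P)$ and $a_h=0$.

**Theorem 5.1.** *Under Assumption 5.1, $V\asymp1$ and $\sqrt{n/V}\,[\rho(\hat g)-\rho(g_o)]\to_dN(0,1)$. If the pilot is the two-step spline estimator with $K_0=\lceil n^{1/6}\rceil$ second-step terms, then $\tilde V/V\to_p1$.*

The bound on $K$ is optimal up to a logarithm, because the estimator is not identified by the data when $K>n$. The next result shows the same for $L$. It exhibits the bias of Cattaneo, Jansson and Ma (2019) with a growing second step.

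**Proposition 5.2.** *Let $x$ be uniform on $[0,1]$, and let $\varepsilon,u$ be standard normal, with all three independent. Let $h_o=0$ and $g_o=\cos$. Let $R$ span the indicators of $L$ equal cells, and let Assumption 5.1(ii)–(iii) hold with $\rho(g_o)\neq0$. Suppose that $K\ge n^{1/4}$, $K\log n/n\to0$, $L/\sqrt n\to\infty$ and $L(\log n)^4/n\to0$. Then*
$$\rho(\hat g)-\rho(g_o)=-\frac{L}{2n}\big[\rho(g_o)+o_p(1)\big].$$
*In particular, $\sqrt n\,|\rho(\hat g)-\rho(g_o)|\to_p\infty$.*

**Proofs.** In Appendix D. ∎

**Remark 5.1.** The full range of Theorem 5.1 cannot be reached by verifying the uniform conditions of HLR. Take the design of Proposition 5.2, with $L=o(\sqrt n)$ and $KL/n\to\infty$. Moving $h$ by $O_p(L/n)$ in $L_2$ places one residual from each cell at the midpoint of $I$. The second-step Gram matrix then has an eigenvalue of order at least $KL/n$. Thus the convergence required uniformly in $h$ by their Assumption 4.1(ii) fails.

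## 6 Practical Implication

A researcher who treats both series in Section 5 as parametric models uses
$$\hat V_P=E_n[\hat v^2\hat u^2]+\hat G'\hat\Omega\hat G,\qquad \hat G=E_n[\hat v\,\partial\hat g(\hat\varepsilon)R].$$
Here $\hat u_i=y_i-\hat g(\hat\varepsilon_i)$, $\hat v_i=\hat v(\hat\varepsilon_i)$ and $\hat v(t)=a'(E_n[\hat P\hat P'])^{-1}P(t)$. This is the estimator in equations (36)–(37) of HLR. With $\Sigma=E[u^2PP']$, define
$$\lambda_n=\frac{LK^3}{n^2},\qquad J_n=\frac1{n^2}E\Big[v(\varepsilon)^2\;R(x)'\Omega R(x)\;\partial P(\varepsilon)'\Sigma\,\partial P(\varepsilon)\Big].$$

**Theorem 6.1.** *Under Assumption 5.1, $J_n\asymp\lambda_n$ and*
$$\hat V_P=V+J_n+o_p(1+J_n).$$
*Hence $\hat V_P/V\to_p1$ if and only if $LK^3/n^2\to0$. For fixed $c>0$, the interval $\rho(\hat g)\pm c\sqrt{\hat V_P/n}$ covers $\rho(g_o)$ with probability*
$$2\Phi\big(c\sqrt{1+J_n/V}\big)-1+o(1),$$
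*where $\Phi$ is the standard normal distribution function.*

**Proof.** In Appendix D. ∎

**Remark 6.1.** The excess comes from overfitting. The parametric formula regresses $\hat v\,\partial\hat g$ on $L$ first-step terms. The noise in $\partial\hat g$ has variance of order $K^3/n$, and that regression retains a fraction of order $L/n$ of it.

**Remark 6.2.** When $\lambda_n\to\infty$, the parametric interval has limiting coverage one and is too long by a factor of order $\sqrt{\lambda_n}$. The point estimator remains root-$n$ normal, and the interval based on $\tilde V$ has correct limiting coverage. Theorem 6.1 concerns the formula displayed above. We do not analyze the variant that adds to $\hat G$ a term in $\hat u\,\partial\hat v$.

## 7 Conclusion

With a smooth first-step error density, two-step series regression is asymptotically normal under essentially the one-step restriction on $K$. In the spline example, the bounds on $K$ and $L$ are optimal up to logarithms, and parametric standard errors are consistent exactly when $LK^3=o(n^2)$. The optimal logarithmic factors, general first-step criteria and dependent data are not treated here.

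## References

Ackerberg, D., X. Chen and J. Hahn (2012): "A Practical Asymptotic Variance Estimator for Two-Step Semiparametric Estimators," *Review of Economics and Statistics*, 94, 481–498.

Belloni, A., V. Chernozhukov, D. Chetverikov and K. Kato (2015): "Some New Asymptotic Theory for Least Squares Series," *Journal of Econometrics*, 186, 345–366.

Bhaskar, R., A. Bhowmick, V. Goyal, S. Laxman and A. Thakurta (2011): "Noiseless Database Privacy," *ASIACRYPT*.

Cattaneo, M., M. Jansson and X. Ma (2019): "Two-Step Estimation and Inference with Possibly Many Included Covariates," *Review of Economic Studies*, 86, 1095–1122.

Chatterjee, S. (2006): "A Generalization of the Lindeberg Principle," *Annals of Probability*, 34, 2061–2076.

Chen, X. and T. Christensen (2015): "Optimal Uniform Convergence Rates and Asymptotic Normality for Series Estimators under Weak Dependence and Weak Conditions," *Journal of Econometrics*, 188, 447–465.

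Demko, S., W. Moss and P. Smith (1984): "Decay Rates for Inverses of Band Matrices," *Mathematics of Computation*, 43, 491–499.

DeVore, R. and G. Lorentz (1993): *Constructive Approximation*, Springer.

Diaconis, P. and D. Freedman (1988): "Conditional Limit Theorems for Exponential Families and Finite Versions of de Finetti's Theorem," *Journal of Theoretical Probability*, 1, 381–410.

Dwork, C., V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth (2015): "Generalization in Adaptive Data Analysis and Holdout Reuse," *NeurIPS*.

Dwork, C., K. Kenthapadi, F. McSherry, I. Mironov and M. Naor (2006): "Our Data, Ourselves," *EUROCRYPT*.

Escanciano, J. C. and T. Pérez-Izquierdo (2023): "Automatic Locally Robust Estimation with Generated Regressors," working paper.

Hahn, J., Z. Liao and G. Ridder (2018): "Nonparametric Two-Step Sieve M Estimation and Inference," *Econometric Theory*, 34, 1281–1324.

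Li, Q. and J. Wooldridge (2002): "Semiparametric Estimation of Partially Linear Models for Dependent Data with Generated Regressors," *Econometric Theory*, 18, 625–645.

Lin, L., F. Su, W. Mou, P. Ding and M. Wainwright (2024): "When Is It Worthwhile to Jackknife? Breaking the Quadratic Barrier for Z-Estimators," arXiv:2411.02909.

Mammen, E., C. Rothe and M. Schienle (2012): "Nonparametric Regression with Nonparametrically Generated Covariates," *Annals of Statistics*, 40, 1132–1170.

Murphy, K. and R. Topel (1985): "Estimation and Inference in Two-Step Econometric Models," *Journal of Business and Economic Statistics*, 3, 370–379.

Newey, W. (1984): "A Method of Moments Interpretation of Sequential Estimators," *Economics Letters*, 14, 201–206.

Newey, W., J. Powell and F. Vella (1999): "Nonparametric Estimation of Triangular Simultaneous Equations Models," *Econometrica*, 67, 565–603.

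Tropp, J. (2011): "Freedman's Inequality for Matrix Martingales," *Electronic Communications in Probability*, 16, 262–270.

Wu, J., M. Bonvini, E. Kennedy, J. Brand and Y. Xie (2026): "On Regression with Estimated Covariates and Conditional Effects Given the Propensity Score," arXiv:2607.27685.

# Appendix

## A Auxiliary Results

Let $F$ be the law of $W$, and write $F\phi=\int\phi\,dF$. A sequence is *negligible* if it is $O(n^{-A})$ for every $A$. Put
$$\Delta_\gamma=R'\gamma-h_o,\quad \hat\Delta=\Delta_{\hat\gamma},\quad b=\hat\gamma-\gamma_L,\quad \eta=\frac{\zeta\ell}{\sqrt n},\quad \eta_i=\eta\sqrt{\frac n{n-i}},\quad \bar\delta=\frac{C_1\zeta(\log n)^{\nu+1/2}}{\sqrt n},$$
where $C_1$ is a large constant. Note that $\zeta^2\ge L$. Let $\mathcal N$ be the set of $\gamma$ with $\|\gamma-\gamma_L\|\le\sqrt{L\ell/n}$ and $\|\Delta_\gamma\|_\infty\le\bar\delta$. In Case I we also require $\|\partial_1\Delta_\gamma\|_\infty\le\bar\delta$. Throughout this appendix, Assumption 3.1 holds and $\eta\to0$.

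We use two standard inequalities. For independent centered $Y_j$ and $p\ge2$, symmetrization and Khintchine's inequality give
$$\Big\|\sum_jY_j\Big\|_p\le2\sqrt p\,\Big(\sum_j\|Y_j\|_p^2\Big)^{1/2}.\tag{A.1}$$
The second is the matrix Freedman inequality (Tropp, 2011, Corollary 1.3). Let $Y_i$ be $d_1\times d_2$ martingale differences with $\|Y_i\|\le H$. Consider the event that $\|\sum Y_i\|\ge t$ while $\sum E_{i-1}[Y_iY_i']$ and $\sum E_{i-1}[Y_i'Y_i]$ have norms at most $\varsigma$. Its probability is at most
$$(d_1+d_2)\exp\{-t^2/(2\varsigma+2Ht/3)\}.\tag{A.2}$$

**Lemma A.1.**

*(i) $\|\hat Q_R-I\|=o_p(1)$, $\ \|b\|+\|\hat\Delta\|_n=O_p(\sqrt{L/n})$, and $\Pr(\hat\gamma\in\mathcal N)\to1$.*

*(ii) For any nonrandom bounded sequence of vectors $c$, $\ c'b=E_n[c'R\varepsilon]+o_p(n^{-1/2})$.*

*(iii) If $\zeta^2L/n\to0$, then $\|\hat\Omega-\Omega\|=o_p(1)$.*

**Proof.** Inequality (A.2) gives the claim on $\hat Q_R$. We have $b=\hat Q_R^{-1}E_n[R\varepsilon]+o_p(n^{-1/2})$ in norm. Variances conditional on the $x_i$ give the rates in (i), and also (ii).

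By (A.1), when $\hat Q_R\ge I/2$, the conditional $L_p$ norm of $c'\hat Q_R^{-1}E_n[R\varepsilon]$ is at most $Cp^{\nu+1/2}\|c\|/\sqrt n$. Apply Markov's inequality with $p=\log n$ at the $n^C$ centers of the covering. Moving from a center to any point of its ball costs at most $\|b\|$. This gives the sup-norm bounds defining $\mathcal N$.

For (iii), note that $E\|E_n[\varepsilon^2RR']-\Omega\|_F^2\le C\zeta^2L/n$, and that $|\hat\varepsilon_i^2-\varepsilon_i^2|\le C\bar\delta(1+\varepsilon_i^2)$ when $\hat\gamma\in\mathcal N$. ∎

**Fitted observations.** For $\gamma\in\mathcal N$ we define a map $T_\gamma$ on the values of $W$. In Case R, let $T_\gamma(X,s)=(X,s-\Delta_\gamma(x))$. In Case I, fix a smooth $\chi:[0,1]\to[0,1]$ that equals one on $[2\kappa,1-2\kappa]$ and vanishes outside $[\kappa,1-\kappa]$. Then $T_\gamma$ replaces $x_1$ by the solution $x_1^*$ of
$$h_o(x_1^*,x_{-1})=h_o(x)+\chi(x_1)\Delta_\gamma(x).$$
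Put $\hat W_i=T_{\hat\gamma}(W_i)$, with $T_\gamma$ the identity for $\gamma\notin\mathcal N$. The $\hat W_i$ are exchangeable given $\hat\gamma$.

When $\hat\gamma\in\mathcal N$ and $n$ is large,
$$\hat P_i=P(z(\hat W_i)),\qquad \hat z_i=z(\hat W_i)\ \text{ if }\hat P_i\ne0,\qquad \|\hat W_i-W_i\|\le C|\hat\Delta(x_i)|.\tag{A.3}$$
Indeed, $\hat z_i=z(\hat W_i)$ unless we are in Case I with $x_1\notin[2\kappa,1-2\kappa]$. There the trimming makes both basis vectors zero.

For finite measures define
$$\mathsf D_\alpha(\mu,\mu')=\int(\mu-e^\alpha\mu')_++\int(\mu'-e^\alpha\mu)_+ .$$
Write $\mu\approx_\alpha\mu'$ if this is negligible. Mapping both measures by the same function cannot increase $\mathsf D_\alpha$. For $\alpha,\alpha'\le1$, the relations $\mu\approx_\alpha\mu'$ and $\mu'\approx_{\alpha'}\mu''$ imply $\mu\approx_{\alpha+\alpha'}\mu''$.

**Lemma A.2.** *Let $\mu$ be a density on $\mathbb R^m$, locally absolutely continuous along the direction $d$, with directional score $S_d$. Let $t(\cdot)$ be measurable, with $|t|\le B$ on a set $\mathcal A$. For $0<\alpha\le1$ and $p\ge2$,*
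$$\mathsf D_\alpha\big(\mu1_{\mathcal A},\ \mu(\cdot+t(\cdot)d)1_{\mathcal A}\big)\le(4B/\alpha)^p\int|S_d|^p\mu .$$
*The same holds for a density on an interval that contains the $B$-neighborhood of $\mathcal A$, with $d=1$.*

**Proof.** On $\mathcal A$,
$$|\mu^{1/p}(e+t(e)d)-\mu^{1/p}(e)|\le p^{-1}\int_{-B}^B(\mu^{1/p}|S_d|)(e+td)\,dt .$$
By Minkowski's inequality, the left side has $L_p(\mathcal A)$ norm at most $(2B/p)(\int|S_d|^p\mu)^{1/p}$. If numbers satisfy $m_1>e^\alpha m_2\ge0$, then $m_1\le(2p/\alpha)^p(m_1^{1/p}-m_2^{1/p})^p$. Integrating proves the claim. ∎

The next lemma is the central one. Let $\mathcal F_i=\sigma(\hat\gamma,W_1,\dots,W_i)$.

**Lemma A.3.** *For each $i$ with $\eta_i\le1$ there is an $\mathcal F_{i-1}$-measurable $\epsilon_i\ge0$ with the following properties. The expectation $E[\epsilon_i1\{\hat\gamma\in\mathcal N\}]$ is negligible, uniformly in $i$. On $\{\hat\gamma\in\mathcal N\}$, every bounded function $\phi$, which may depend on $\mathcal F_{i-1}$, satisfies*
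$$\big|E[\phi(\hat W_i)|\mathcal F_{i-1}]-F\phi\big|\le\eta_i\,F|\phi|+\epsilon_i\sup|\phi|.\tag{A.4}$$

**Proof.** Let $m=n-i$ and $p=\log n$. Since $\eta_i\le1$, we have $m\ge\zeta^2\ell^2$.

*Step 1: removing observation $i$ from the first step.* Let $A_+=\sum_{j>i}R_jR_j'$. By (A.2), $A_+\ge(m/2)I$ outside an event of negligible probability, which depends only on $X_{i+1},\dots,X_n$. Discard this event, and condition on $W_1,\dots,W_i$ and $X_{i+1},\dots,X_n$. The vector $e=(\varepsilon_{i+1},\dots,\varepsilon_n)$ then has a product density $\mu$.

Regard $\hat\gamma$, $\hat\varepsilon_i$ and the estimator $\hat\gamma^{(-i)}$ that omits observation $i$ as affine functions of $e$. Define
$$d_j=R_j'A_+^{-1}R_i\quad(j>i),\qquad \Psi(e)=e+\hat\varepsilon_i(e)\,d .$$
Then $\sum_{j>i}R_jd_j=R_i$ and $\|d\|^2=R_i'A_+^{-1}R_i\le2\zeta^2/m$. Replacing $e$ by $\Psi(e)$ adds exactly $R_i\hat\varepsilon_i(e)$ to the normal equations of the sample without observation $i$. Hence
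$$\hat\gamma^{(-i)}(\Psi(e))=\hat\gamma(e).$$

The affine map $\Psi$ has determinant $1-H_{ii}$, where $H_{ii}=R_i'(n\hat Q_R)^{-1}R_i\le\|d\|^2=o(\eta_i)$. Thus $\mu^*=(1-H_{ii})\,\mu\circ\Psi$ is a probability density. The law of $\hat\gamma$ under $\mu^*$ is the law of $\hat\gamma^{(-i)}$ under $\mu$.

On $\mathcal A=\{e:\hat\gamma(e)\in\mathcal N\}$ we have $|\hat\varepsilon_i|\le1+|\varepsilon_i|$. The score $S_d=\sum_{j>i} d_jS_j$ is a sum of independent centered terms. By (A.1), its $L_p$ norm is at most $Cp^{\nu+1/2}\|d\|$. Apply Lemma A.2 with $\alpha=\eta_i/16$ and average over the conditioning variables. This gives the negligible bound
$$\Big(\frac{Cp^{2\nu+1/2}\zeta}{\sqrt m\,\eta_i}\Big)^p=\Big(\frac C{\sqrt{\log n}}\Big)^{\log n}.$$
The factor $1-H_{ii}$ costs at most a further $\eta_i/16$.

Let $\mathsf J$ be the law of $(W_1,\dots,W_{i-1},\hat\gamma,W_i)$, and let $\mathsf N$ be the law of $(W_1,\dots,W_{i-1},\hat\gamma^{(-i)})$. Restrict both to the set where the estimator lies in $\mathcal N$. Since $W_i$ is independent of the second vector, we have shown that
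$$\mathsf J\approx_{\eta_i/8}\mathsf N\otimes F.\tag{A.5}$$

*Step 2: applying $T_\gamma$.* We claim that the law of $T_\gamma(W)$ is $\approx_{\eta/8}F$, uniformly over $\gamma\in\mathcal N$. In Case R, the conditional density of the error is shifted by at most $\bar\delta$. Lemma A.2 gives the bound $(C\bar\delta p^\nu/\eta)^p\le(C/\sqrt{\log n})^{\log n}$.

In Case I, condition on $(X_{-1},s)$. The map $x_1\mapsto x_1^*$ is an increasing bijection of $[0,1]$ that fixes points outside $[\kappa,1-\kappa]$. It moves points by $O(\bar\delta)$, and its derivative is
$$\frac{\partial_1h_o(x)+\partial_1(\chi\Delta_\gamma)(x)}{\partial_1h_o(x_1^*,x_{-1})}=1+O(\bar\delta).$$
So the density of $x_1^*$ is that of $x_1$, evaluated at a point within $O(\bar\delta)$ and multiplied by $1+o(\eta)$. Lemma A.2 applies in the same way.

*Step 3: conditioning.* Let $\hat{\mathsf J}$ be $\mathsf J$ with $\hat W_i$ in place of $W_i$. Let $\mathsf J_1$ be its marginal without the last coordinate. Steps 1 and 2 give $\hat{\mathsf J}\approx_{\eta_i/4}\mathsf N\otimes F$, and (A.5) gives $\mathsf J_1\approx_{\eta_i/8}\mathsf N$. Hence $\hat{\mathsf J}\approx_{3\eta_i/8}\mathsf J_1\otimes F$.

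Take $\epsilon_i$ to be $\mathsf D_{3\eta_i/8}$ between the conditional law of $\hat W_i$ and $F$. Its expectation on $\{\hat\gamma\in\mathcal N\}$ is the negligible quantity just obtained. Since $e^{3\eta_i/8}-1\le\eta_i$, inequality (A.4) follows. ∎

From now on, all expectations involving the $\hat W_i$ are restricted to $\{\hat\gamma\in\mathcal N\}$. We apply (A.4) only to functions bounded by a power of $n$. The terms in $\epsilon_i$ then have negligible expectation, and we omit them.

For a vector-valued $\phi$, let $|\phi|_1=\sup_{\|c\|=1}F|c'\phi|$. For a matrix-valued $\phi$, let $|\phi|_1=\sup_{\|c\|=\|\tilde c\|=1}F|c'\phi\tilde c|$.

**Lemma A.4.** *Let $m\le n$ and $Z_m=\sum_{i\le m}[\phi(\hat W_i)-F\phi]$, where $\phi$ is bounded by a power of $n$.*

*(i) If $\phi$ is vector-valued, and possibly depends on $\hat\gamma$, then*
$$\|Z_m\|=O_p\big(\sqrt{mF\|\phi\|^2}+m\eta|\phi|_1+n^{-3}\big).$$

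*(ii) Let $\phi$ be nonrandom and matrix-valued, with $O(n)$ rows and columns. Suppose that $\|\phi\|\le H$ and $\|F\phi\phi'\|\vee\|F\phi'\phi\|\le\varsigma$, where $H,\varsigma\ge1$. Outside an event of probability $O(n^{-3})$, $\hat\gamma\in\mathcal N$ implies*
$$\|Z_m\|\le C\big(\sqrt{m\varsigma\log n}+H\log n+m\eta|\phi|_1\big).$$

**Proof.** By exchangeability and splitting into two blocks, we may take $m\le2n/3$. Then $\eta_i\le2\eta$ for $i\le m$. By (A.4), each conditional mean differs from $F\phi$ by at most $2\eta|\phi|_1$ in norm. Each conditional second moment is at most twice its value under $F$, also in the matrix order. Bound the remaining martingale by its second moment given $\hat\gamma$ in (i), and by (A.2) in (ii). ∎

Now suppose also that Assumption 3.2 holds and $\xi^2\log n/n\to0$. Put
$$\bar P(W)=\omega(W)^{1/2}P(z(W)),\qquad \hat Q=E_n[\bar P(\hat W)\bar P(\hat W)'],\qquad \Sigma=E[u^2PP'].$$
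Lemma A.4, (A.3) and the Lipschitz property of $\sigma^2$ give, for nonrandom bounded $a$,
$$\|\hat Q-I\|=o_p(1),\qquad \|E_n[\sigma^2(W)\hat P\hat P']-\Sigma\|=o_p(1),\qquad \|(\hat Q-I)a\|=O_p(\xi/\sqrt n+\eta).\tag{A.6}$$

The last lemma replaces the fitted observations by an independent sample $\tilde W_1,\dots,\tilde W_n$ from $F$.

**Lemma A.5.** *For $\gamma\in\mathcal N$, let $q_\gamma(W)$ be bounded by a power of $n$, with $\|q_\gamma\|_2\le\vartheta$. Suppose that $\vartheta\ge n^{-1/2}$, $\zeta\ell\vartheta\to0$, and $\|a\|\le C$. For a list $\mathcal H$ of points, let $\beta(\mathcal H)$ be the least squares coefficient of $q_{\hat\gamma}$ on $\bar P$ over $\mathcal H$, set to zero if the regression is singular. If $a'\beta(\tilde W_1,\dots,\tilde W_n)=o_p(n^{-1/2})$, then $a'\beta(\hat W_1,\dots,\hat W_n)=o_p(n^{-1/2})$.*

**Proof.** Write $q=q_{\hat\gamma}$ and $\theta(\mathcal H)=\min\{1,\sqrt n|a'\beta(\mathcal H)|\}$. Let
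$$\mathcal H_i=(\hat W_1,\dots,\hat W_i,\tilde W_{i+1},\dots,\tilde W_n),$$
and let $\mathcal H_i^-$ omit its $i$th entry. Put $\phi_i(W)=\theta(\mathcal H_i^-\cup\{W\})-\theta(\mathcal H_i^-)$. Then
$$E[\theta(\mathcal H_i)-\theta(\mathcal H_{i-1})]=E[\phi_i(\hat W_i)-F\phi_i].\tag{A.7}$$

Each $\mathcal H_i^-$ contains either the first $\lfloor n/3\rfloor$ fitted observations or the last $\lfloor n/3\rfloor$ independent ones. By Lemma A.4(ii) and (A.2), the matrix $A=\sum_{\mathcal H_i^-}\bar P\bar P'$ satisfies $A\ge(n/4)I$ outside an event of probability $O(n^{-3})$. By (A.4) for $i=1$ and exchangeability, $E[q(\hat W_j)^2]\le3\vartheta^2$ for all $j$.

Adding a point $W$ to $\mathcal H_i^-$ changes $a'\beta$ by
$$\frac{a'A^{-1}\bar P(W)\,[q(W)-\bar P(W)'\beta(\mathcal H_i^-)]}{1+\bar P(W)'A^{-1}\bar P(W)}.$$
When $A\ge(n/4)I$, the Cauchy–Schwarz inequality gives $F|\phi_i|\le Cn^{-1/2}(\vartheta+\|\beta(\mathcal H_i^-)\|)$, and $\|\beta(\mathcal H_i^-)\|^2\le(4/n)\sum_{\mathcal H_i^-}q^2$. Hence $E[F|\phi_i|]\le C\vartheta/\sqrt n$. If $\eta_i\le1$, apply (A.4) conditionally on the independent sample. It bounds the absolute value of (A.7) by $C\eta_i\vartheta/\sqrt n$.

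If $\eta_i>1$, then $i\ge n/2$. Let $A_*$, $\beta_*$ and $(\bar P_j,q_j)$ be the Gram matrix, coefficient and data for $\mathcal H_i$. Deleting entry $j$ changes $a'\beta$ in absolute value by
$$\frac{|a'A_*^{-1}\bar P_j|\,|q_j-\bar P_j'\beta_*|}{1-\bar P_j'A_*^{-1}\bar P_j}.$$
When $A_*\ge(n/4)I$, the denominators exceed $1/2$. The sum over $j$ is then at most
$$2(a'A_*^{-1}a)^{1/2}\Big(\sum_jq_j^2\Big)^{1/2}\le C\Big(n^{-1}\sum_jq_j^2\Big)^{1/2}.$$
The first $i$ entries are exchangeable, so $E|\phi_i(\hat W_i)|\le C\sqrt n\,\vartheta/i\le C\vartheta/\sqrt n$.

In both cases, (A.7) is at most $C\min(1,\eta_i)\vartheta/\sqrt n$ in absolute value. Since $\sum_i\min(1,\eta_i)\le1+2n\eta$, summation gives
$$|E[\theta(\mathcal H_n)-\theta(\mathcal H_0)]|\le C\vartheta(n^{-1/2}+\zeta\ell)\to0.\qquad∎$$

## B Proof of Results in Section 3

**Proof of Theorem 3.1.** Rescale $\rho$ so that $V=1$. Then $a$ and $a_h+G$ are bounded.

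*Step 1: the second-step discrepancy.* Define
$$U_i=\tau(\hat z_i)[g_o(z_i)-\hat P_i'\beta_K],\qquad q_b=\omega^{1/2}(\tau D\,R'b+r).$$
Taylor's formula gives $g_o(z_i)-g_o(\hat z_i)=D(\hat z_i)\hat\Delta(x_i)+O(\hat\Delta(x_i)^2)$. Also, $\hat\Delta(x_i)$ differs from $R'b$ evaluated at $\hat W_i$ by $O(\bar\delta|\hat\Delta(x_i)|)+o(n^{-1/2})$. Assumption 3.4(i) implies $\bar\delta\sqrt{L/n}=o(n^{-1/2})$. With (A.3) and (A.4), we obtain
$$\|\omega(\hat W)^{1/2}U-q_b(\hat W)\|_n=o_p(n^{-1/2}),\qquad \|U\|_n=O_p(\delta_n).\tag{B.1}$$

*Step 2: the linearized estimator.* Let
$$c^\circ=\hat Q^{-1}E_n[\hat P(u+\omega(\hat W)U)],\qquad \hat v_i=a'\hat Q^{-1}\hat P_i .$$
By (A.6) and a conditional variance bound, $\|c^\circ\|=O_p(\delta_n)$ and $\|\hat v-v(\hat z)\|_n=o_p(1)$.

We have $F[\omega Pr]=0$, so $a'F[\bar Pq_b]=G'b$. Apply Lemma A.5 to $q=q_b-\bar P'F[\bar Pq_b]$, with $\vartheta=C(\sqrt{L\ell/n}+\|r\|_2)$. Assumption 3.4(i) gives $\zeta\ell\vartheta\to0$.

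Let $\tilde E_n$ and $\tilde Q$ be the sample mean and Gram matrix of the independent sample. For that sample,
$$a'\beta(\tilde W_1,\dots,\tilde W_n)=(G^*-G)'b+a'\tilde Q^{-1}\tilde E_n[\omega Pr],\qquad G^*=\tilde E_n[\omega DRP']\tilde Q^{-1}a .$$
The last term is $O_p(\xi\|r\|_2/\sqrt n)=o_p(n^{-1/2})$. Next, $\|\tilde Q-I\|=o_p(1)$, and $\|\tilde E_n[\omega DRP']\|=O_p(1)$ by the Cauchy–Schwarz inequality. Also $\|\tilde E_n[\omega DvR]-G\|=O_p(\zeta/\sqrt n)$. Hence $\|G^*-G\|=o_p(1)$.

The vector $G^*$ is independent of $b$. By Lemma A.1(ii), $\sqrt n\,c'b$ is tight uniformly over unit vectors $c$. Thus $(G^*-G)'b=o_p(n^{-1/2})$. Lemma A.5 and (B.1) now give
$$a'c^\circ=E_n[\hat vu]+G'b+o_p(n^{-1/2}).\tag{B.2}$$

*Step 3: nonquadratic criteria.* Put $\hat c=\hat\beta-\beta_K$. For least squares, $\hat c=c^\circ$. Otherwise let $t_i(c)=\hat P_i'c-U_i$. The gradient of the average criterion at $\beta_K+c$ is
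$$\mathsf S(c)=E_n\big[\hat P\{u-kt(c)+O(t(c)^2)\}\big].$$
Since $\xi^2K/n\to0$, a conditional Frobenius bound, (A.3) and (A.6) show that $\|E_n[k\hat P\hat P']-I\|=o_p(1)$. Therefore, with probability approaching one,
$$c'\mathsf S(c)\le\|c\|\,O_p(\delta_n)-\tfrac12\|c\|^2+C\xi\|c\|\big(\|c\|^2+\|U\|_n^2\big).$$
Because $\xi\delta_n\to0$, this is negative on the sphere $\|c\|=A\delta_n$, with arbitrarily high probability when $A$ is large. Concavity yields $\|\hat c\|=O_p(\delta_n)$.

The equation $a'\mathsf S(\hat c)=0$ now reads
$$E_n[v(\hat z)\{u-kt(\hat c)\}]=O_p(\|v\|_\infty\delta_n^2)=o_p(n^{-1/2}).$$
We may replace $k_i$ by $\omega(W_i)$, because conditional variances give
$$\|E_n[v(\hat z)(k-\omega)\hat P]\|=O_p(\xi/\sqrt n),\qquad E_n[v(\hat z)(k-\omega)U]=O_p(\xi\delta_n/\sqrt n).$$
Replacing $\omega(W_i)$ by $\omega(\hat W_i)$ costs $O_p(\|v\|_\infty\delta_n^2)$. Thus $a'\hat Q(\hat c-c^\circ)=o_p(n^{-1/2})$. By (A.6),
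$$a'(\hat Q-I)(\hat c-c^\circ)=O_p\big((\xi+\zeta\ell)\delta_n/\sqrt n\big)=o_p(n^{-1/2}).$$
So (B.2) also holds with $\hat c$ in place of $c^\circ$.

*Step 4: the limit law.* Assumption 3.3, (B.2) and Lemma A.1(ii) give the stated expansion. Given $W_1,\dots,W_n$, the variable $\sqrt nE_n[\hat vu]$ is a sum of independent centered terms. Its variance is $E[v^2u^2]+o_p(1)$ by (A.6). The fourth moments of its terms sum to $O_p(\xi^2/n)$. Its conditional characteristic function is therefore $\exp(-t^2E[v^2u^2]/2)+o_p(1)$.

The variable $\sqrt nE_n[(a_h+G)'R\varepsilon]$ is a function of the $W_i$. It is a sum of i.i.d. terms whose fourth moments sum to $O(\zeta^2/n)$. Multiplying the two characteristic functions gives $e^{-t^2/2}+o(1)$. ∎

## C Proof of Results in Section 4

**Proof of Theorem 4.1.** Again take $V=1$. On the untrimmed observations, $\tilde u_i-u_i$ and $\tilde k_i-k_i$ are uniformly $o_p(1)$. Hence $E_n[\tilde k\hat P\hat P']=I+o_p(1)$ in operator norm. So $\tilde v_i=\tilde a'\hat P_i$ with $\|\tilde a-a\|=o_p(1)$, and $E_n[\tilde v^2(\tilde u-u)^2]=o_p(1)$.

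Under the first alternative in Assumption 4.1(ii), $\tilde v=\hat v$ depends only on the $W_i$. Then $E_n[\hat v^2(u^2-\sigma^2)]$ has conditional variance $O_p(\xi^2/n)$. Under the second alternative,
$$\|E_n[(u^2-\sigma^2)\hat P\hat P']\|_F^2=O_p(\xi^2K/n)=o_p(1).$$
In both cases, (A.6) yields $E_n[\tilde v^2\tilde u^2]=E[v^2u^2]+o_p(1)$.

For any array $c_i$ we have $\|E_n[Rc]\|\le\|\hat Q_R\|^{1/2}\|c\|_n$. Therefore $\tilde G=E_n[kv(\hat z)D(\hat z)R]+o_p(1)$ in norm. Replacing $k_i$ by $\omega(W_i)$ costs $O_p(\zeta/\sqrt n)$. Evaluating $\omega$ and $R$ at $\hat W_i$ costs $O_p(\zeta\|\hat\Delta\|_n)=o_p(1)$. Lemma A.4(i), applied to $\omega vDR$, then gives $\|\tilde G-G\|=o_p(1)$. Lemma A.1(iii) completes the proof. ∎

## D Proof of Results in Sections 5 and 6

Let $B=(B_1,\dots,B_K)'$ be the B-splines on $I$, normalized to sum to one and set to zero outside $I$. Let $f_\varepsilon$ be the density of $\varepsilon$. We use standard spline facts (DeVore and Lorentz, 1993, Chapters 5 and 7).

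The matrix $H=KE[B(\varepsilon)B(\varepsilon)']$ is banded, with eigenvalues in $[1/C,C]$. We may take $P=H^{-1/2}\sqrt KB$. Then
$$\|P\|^2\asymp K\ \text{ and }\ \|\partial P\|^2\asymp K^3\ \text{ a.e. on }I,\qquad \int_I(c'\partial P)^2\le CK^2\|c\|^2.\tag{D.1}$$
For the lower bound on $\|\partial P\|$, write $t=\sum_jt_jB_j(t)$, where $|t_j-t|\le C/K$ on the support of $B_j$. Differentiation gives $\sum_j(t_j-t)\partial B_j(t)=1$.

The inverse of a positive definite matrix with bounded bandwidth and eigenvalues in $[1/C,C]$ has bounded absolute row sums (Demko, Moss and Smith, 1984). Hence the $L_2(f_\varepsilon)$ projection $\Pi$ onto the splines is bounded in sup norm. Jackson's inequality, and Markov's inequality for polynomials on each cell, give on $I$
$$\begin{aligned}&\|m-\Pi m\|_\infty\le C\operatorname{Lip}(m)/K,&&\|\partial\Pi m\|_\infty\le C\operatorname{Lip}(m),\\ &\|g_o-\Pi g_o\|_\infty\le CK^{-2},&&\|\partial(g_o-\Pi g_o)\|_\infty\le C/K,\end{aligned}\tag{D.2}$$
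for every Lipschitz $m$. Since $v=\Pi(\pi/f_\varepsilon)$, both $v$ and $\partial v$ are bounded, and $\|v\|_2\asymp1$.

**Proof of Theorem 5.1.** We have $V\asymp1$, because $\|v\|_2\asymp1$ and $\|G\|\le C\|v\|_2$. By orthogonality and (D.2),
$$\rho(r)=E[r(\varepsilon)(\pi/f_\varepsilon-v)(\varepsilon)]=O(K^{-3})=o(n^{-1/2}).$$
This is Assumption 3.3. Assumption 3.4 follows from (D.1), (D.2) and Assumption 5.1(iv). So Theorem 3.1 applies.

By Step 2 of its proof, the coefficient error of the pilot is
$$O_p\big(\sqrt{(K_0+L)/n}+K_0^{-2}\big)=o_p(n^{-1/4}).$$
Since $K_0^{3/2}\asymp n^{1/4}$, (D.1) and (D.2) give Assumption 4.1(i). Theorem 4.1 then applies. ∎

**Proof of Proposition 5.2.** Here $\nu=1/2$ and $\eta\to0$, so (A.6) holds and $\|\hat v\|_n=O_p(1)$. Let $n_i$ be the number of observations in the cell of $x_i$. By the binomial Chernoff bound, $n_i=(n/L)(1+o_p(1))$ uniformly in $i$.

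Condition on the $x_i$ and the residuals. The cell means $\hat\Delta(x_i)$ are independent across cells, with laws $N(0,1/n_i)$. Also $y_i=\cos(\hat\varepsilon_i+\hat\Delta(x_i))+u_i$. Thus $\rho(\hat g)=E_n[\hat vy]$ has conditional mean
$$\frac1n\sum_i\hat v_i\cos(\hat\varepsilon_i)e^{-1/(2n_i)}=\Big(1-\frac L{2n}\Big)E_n[\hat v\cos\hat\varepsilon]+o_p(L/n).$$
The cosine is 1-Lipschitz, so the Cauchy–Schwarz inequality within cells bounds the conditional variance by $2\|\hat v\|_n^2/n$. By (D.2), $E_n[\hat v\cos\hat\varepsilon]=\rho(g_o)+O_p(K^{-2})$. Since $K^{-2}\le n^{-1/2}=o(L/n)$, the result follows. ∎

The proof of Theorem 6.1 rests on the $L\times K$ matrix
$$M=E_n[\hat v\,R\,\partial P(\hat\varepsilon)'].$$
Let $\Lambda^2=n(1+\lambda_n)$. The matrices $\Omega$ and $\Sigma$ have eigenvalues in $[1/C,C]$. Also $E[v^2\|R\|^2]\asymp L$, by Assumption 5.1(ii). Hence (D.1) gives $J_n\asymp\lambda_n$.

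**Lemma D.1.** *Under Assumption 5.1, $\sup_t|\hat v(t)|=O_p(1)$, $\ \|M\|=o_p(\min\{K,\Lambda\})$, and*
$$\|\Omega^{1/2}M\Sigma^{1/2}\|_F^2=nJ_n+o_p(\Lambda^2).$$
*In particular, $\|M\|_F=O_p(\Lambda)$.*

**Proof.** We repeatedly use
$$K^2\eta^2\le Cn\lambda_n^{2/3}(L\ell^6/n^2)^{1/3}=o(\Lambda^2).\tag{D.3}$$
Write $M=M_0+M_1$, where $M_0=E_n[\phi(\hat W)]$ and $\phi=vR\,\partial P'$.

*Step 1: moments of $\phi$.* Let $\mu(t)=E[R(x)f(t|x)]$. Bessel's inequality bounds $\|\mu\|$ and $\|\partial\mu\|$ on $I$. Integration by parts gives
$$F\phi=[v\mu P']_{\partial I}-\int_I\partial(v\mu)P' .$$
The boundary term has Frobenius norm $O(\sqrt K)$. The integral has Frobenius norm $O(1)$, again by Bessel's inequality. So $\|F\phi\|_F\le C\sqrt K$.

By (D.1), $\sup\|\phi\|_F^2\le CK^3L$. For every matrix $A$, the bound on $f(t|x)$ and (D.1) give
$$F\langle A,\phi\rangle^2\le CE\int_I\big(R(x)'A\,\partial P(t)\big)^2dt\le CK^2\|A\|_F^2.\tag{D.4}$$

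*Step 2: the operator norm of $M_0$.* Apply Lemma A.4(ii) with $\varsigma=C(K^3+K^2L)$ and $|\phi|_1\le CK$. This gives
$$\|M_0\|=O_p\Big(\sqrt K+K\sqrt{(K+L)\log n/n}+\sqrt{K^3L}\,\log n/n+K\eta\Big).$$
This is $o_p(K)$. It is also $o_p(\Lambda)$, by (D.3) and $L/\log n\to\infty$.

*Step 3: the term $M_1$.* Write $\hat v-v=\sum_jc_jB_j$, and let $\hat H=KE_n[B(\hat\varepsilon)B(\hat\varepsilon)']$. The B-spline coefficients $\alpha$ of $v$ are bounded, and $c=\hat H^{-1}(H-\hat H)\alpha$. By (A.6), the banded matrix $\hat H-H$ tends to zero in operator norm, and hence in absolute row sums. Therefore $\max_j|c_j|=o_p(1)$, which also bounds $\hat v$. By (A.6) again, $\|c\|^2=O_p(K^2/n+K\eta^2)$.

Lemma A.4(ii) gives $\|E_n[\partial P(\hat\varepsilon)\partial P(\hat\varepsilon)']\|=O_p(K^2)$. The Cauchy–Schwarz inequality then yields $\|M_1\|=o_p(K)$.

For the Frobenius norm, put $\phi_{jk}=\sqrt K\,B_j\,\partial B_k\,R$. Only a bounded number of indices $k$ give a nonzero $\phi_{jk}$ for each $j$, and conversely. Each of these satisfies $\|F\phi_{jk}\|\le C\sqrt K$. The vector obtained by stacking them has squared norm at most $CK^3L$. By the same bounded overlap, its second-moment matrix has norm at most $CK^2$. Lemma A.4(i) and (D.3) give
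$$\begin{aligned}\|M_1\|_F^2&\le C\sum_{j,k}c_j^2\|E_n[\phi_{jk}(\hat W)]\|^2\\ &\le CK\|c\|^2+\max_jc_j^2\cdot O_p(K^3L/n+K^2\eta^2)=o_p(\Lambda^2).\end{aligned}$$
The last equality uses $L\to\infty$.

*Step 4: the Frobenius norm of $M_0$.* Regard $\bar\phi=\Omega^{1/2}\phi\Sigma^{1/2}$ as a vector. Put $t_n=F\|\bar\phi\|^2=n^2J_n\asymp K^3L$. The bounds of Step 1 also hold for $\bar\phi$. It remains to show that
$$\|E_n[\bar\phi(\hat W)]\|^2=t_n/n+o_p(\Lambda^2).$$
By passing to subsequences, we may assume that $\lambda_n\to0$ or that $\lambda_n$ is bounded away from zero. In the first case, Lemma A.4(i) and (D.3) show that both $\|E_n[\bar\phi(\hat W)]\|^2$ and $t_n/n$ are $o_p(\Lambda^2)$.

In the second case, $t_n/n\asymp\Lambda^2$. Let $n'=n-\lceil n/\log n\rceil$. By exchangeability and Lemma A.4(i), the last $n-n'$ observations contribute $o_p(\Lambda)$ to the mean.

For $i\le n'$ we have $\eta_i\le\eta\sqrt{\log n}\to0$. By (A.4) and (D.4), the conditional mean $E[\bar\phi(\hat W_i)|\mathcal F_{i-1}]$ has norm at most $C(\sqrt K+K\eta_i)$. These means contribute $O(\sqrt K+K\eta)=o(\Lambda)$ to the average.

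Let $Y_i$ be the corresponding martingale differences, and let $Z_i=\sum_{j\le i}Y_j$. Then
$$\|Z_{n'}\|^2=\sum_{i\le n'}\|Y_i\|^2+2\sum_{i\le n'}\langle Y_i,Z_{i-1}\rangle .$$
We have $\|Y_i\|^2\le Ct_n$ and, by (A.4), $E[\|Y_i\|^2|\mathcal F_{i-1}]=t_n(1+o(1))$ uniformly in $i\le n'$. So the first sum is $nt_n(1+o_p(1))$. By (D.4), the second sum has second moment at most
$$CK^2\sum_{i\le n'}E\|Z_{i-1}\|^2\le CK^2n^2t_n=o(n^2t_n^2).$$
This proves the claim. ∎

**Proof of Theorem 6.1.** We have $\tau(\hat\varepsilon_i)(\hat u_i-u_i)=U_i-\hat P_i'\hat c$, whose empirical norm is $o_p(1)$. Since $\hat v$ is bounded in probability, Appendix C gives $E_n[\hat v^2\hat u^2]=E[v^2u^2]+o_p(1)$.

Next, decompose
$$\hat G=E_n[\hat v\,\partial(\Pi g_o)(\hat\varepsilon)R]+M\hat Q^{-1}E_n[\hat PU]+N,\qquad N=M\hat Q^{-1}E_n[\hat Pu].$$
By (D.2) and the last paragraph of Appendix C, the first term is $G+o_p(1)$.

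For the second term, let $c_0=F[Pq_b]$ and $q=q_b-P'c_0$. Then $F[Pq]=0$, and
$$\|q\|_2\le C(\|b\|+K^{-2})=O_p(\sqrt{L/n}+K^{-2}).$$
By (B.1) and Lemma A.4(i),
$$\|\hat Q^{-1}E_n[\hat PU]-c_0\|=O_p\big((\sqrt{K/n}+\eta)(\sqrt{L/n}+K^{-2})\big)+o_p(n^{-1/2}).$$
We multiply this bound by $\|M\|$, using both parts of Lemma D.1:

- Since $\|M\|=o_p(K)$, the term $\sqrt{KL}/n$ contributes $o_p(\sqrt{\lambda_n})$, and the terms containing $K^{-2}$ contribute $o_p(1)$.
- The remaining terms are $o_p(n^{-1/2})$, because $\eta\sqrt L\to0$. Since $\|M\|=o_p(\Lambda)$, they contribute $o_p(\sqrt{1+\lambda_n})$.

Moreover, $P'c_0=\Pi m$, where $m=\partial g_o\,\mu'b/f_\varepsilon$ has Lipschitz constant at most $C\|b\|$. By (D.2),
$$\|Mc_0\|=\|E_n[\hat v\,\partial(\Pi m)(\hat\varepsilon)R]\|=O_p(\|b\|)=o_p(1).$$
We have shown that
$$\hat G=G+N+o_p(\sqrt{1+\lambda_n}).\tag{D.5}$$

Given $W_1,\dots,W_n$, the vector $N$ is centered and linear in the $u_i$. Its covariance is $M\hat\Sigma M'/n$, where
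$$\hat\Sigma=\hat Q^{-1}E_n[\sigma^2\hat P\hat P']\hat Q^{-1}=\Sigma+o_p(1)$$
in operator norm, by (A.6). Lemma D.1 therefore gives
$$E[N'\Omega N|W_1,\dots,W_n]=J_n+o_p(1+\lambda_n),\qquad G'\Omega N=o_p(\sqrt{1+\lambda_n}).$$
A quadratic form $\mathbf u'A\mathbf u$ in independent centered variables with bounded fourth moments has variance at most $C\|A\|_F^2$. The conditional variance of $N'\Omega N$ is thus
$$O_p(\|M\|^2\|M\|_F^2/n^2)=o_p((1+\lambda_n)^2).$$

With (D.5) and Lemma A.1(iii), we conclude that
$$\hat G'\hat\Omega\hat G=G'\Omega G+J_n+o_p(1+\lambda_n).$$
This proves the expansion of $\hat V_P$. Since $V\asymp1$ and $J_n\asymp\lambda_n$, consistency is equivalent to $\lambda_n\to0$. Finally, $\hat V_P/(V+J_n)\to_p1$, so the coverage formula follows from Theorem 5.1. ∎
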